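# Understanding Uniformity in Distributionally Robust Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust contrastive objective CL-DRO lets an adversary move the negatives of each anchor within a KL ball of radius $\eta$. Its Lagrange multiplier is read as the InfoNCE temperature. However, this multiplier varies with the anchor, while the uniformity theorem for InfoNCE assumes a single temperature. We ask whether CL-DRO still prefers uniform embeddings on $\mathbb S^{d-1}$, and obtain three results: (1) On the circle it does not, since for every $\eta\ge4$ an almost collapsed two-point embedding beats the uniform one. (2) For $\eta$ below an absolute constant, the uniform measure is the unique global minimizer in every dimension. (3) For $\eta$ above an absolute constant, it is the unique global minimizer in every dimension $d\ge4$. The proofs use kernels that are positive definite jointly in position and temperature. A bounded, dimension-free interval of radii remains open, as do the larger radii for $d=3$.

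## 1 Introduction

Two accounts of contrastive learning (CL) are widely used. Wang and Isola [2] showed that the negative term of InfoNCE is minimized by the uniform measure on the sphere. Wu et al. [1] interpreted the same term as distributionally robust optimization (DRO), with the temperature acting as the multiplier of a KL constraint.

Neither account implies the other. The CL-DRO objective of [1] has one constraint per anchor, so duality yields one temperature per anchor. Minimizing over these temperatures can only lower the loss. It leaves the loss of the uniform measure unchanged, by symmetry, and may help every competitor. This raises two questions: *1) Does CL-DRO still select uniform embeddings? 2) How much can be gained by letting the temperature vary?*

The first answer depends on the dimension. Uniformity fails on the circle at large radii. For $d\ge4$ it holds at all radii outside an interval that does not depend on $d$. The result is exact and global, and it covers all probability measures, including singular ones.

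For the second question, we prove conditions under which no embedding with individual temperatures beats the uniform embedding at their mean temperature.

## 2 Related Work

**Uniformity.** The closest result is the fixed-temperature theorem of Wang and Isola [2]; see also [3, Lemma 4]. Related results treat other kernel losses and $f$-divergence losses [4, 5]. Leinster and Roff [6] study means of $1/\int K(x,y)\,d\mu(y)$ for one fixed kernel. Inequality (6) below is a variable-temperature version of the bound on that mean.

**Individual temperatures.** Qiu et al. [7] derive per-anchor temperatures from a slightly regularized form of the same objective. They give a convergent algorithm, iSogCLR, but do not characterize the optimal embeddings. We know of no earlier uniformity theorem in this setting.

**Entropic transport.** Feydy et al. [8] combine symmetric Sinkhorn scaling with positive definiteness at a fixed temperature. Van Assel et al. [9, 10] impose row-wise entropy constraints, and their symmetric solution [9] assigns to each pair the mean of its two temperatures. We borrow both ideas. The Mehler kernel and the variable-bandwidth Gaussian kernel used below are classical.

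## 3 Uniformity under CL-DRO

**Notation.** Let $\sigma$ be the uniform measure on $\mathbb S=\mathbb S^{d-1}$, $d\ge2$, and write $t=\langle x,y\rangle$. For a probability measure $\mu$ on $\mathbb S$, the symbols $\mathbb E$ and $\iint$ denote integration against $\mu$ and $\mu\otimes\mu$. Put $\bar x=\mathbb E x$ and $\Sigma=\mathbb E\,xx^\top$. Anchors range over the support of $\mu$. The constants $c,C>0$ are absolute and may change between lines.

**Definition 3.1 (Robust uniformity loss).** For $\eta>0$,
$$R(x)=\sup_{D_{KL}(Q\|\mu)\le\eta}\int t\,dQ(y),\qquad \mathcal R_\eta(\mu)=\mathbb E R,\qquad r=\mathcal R_\eta(\sigma).$$

Suppose an encoder $\varphi$ gives anchors and negatives the common law $\mu$. With cosine similarity and KL divergence, the objective of [1] is
$$\mathcal L_{\text{CL-DRO}}=-\mathbb E\langle\varphi(X),\varphi(Y^+)\rangle+\mathcal R_\eta(\mu).$$
The standard dual form [1, 7] is
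$$R(x)=\min_{\tau\ge0}\{\eta\tau+F(x,\tau)\},\qquad F(x,\tau)=\tau\log\int e^{t/\tau}d\mu(y),\qquad F(x,0)=1.\tag{1}$$
For a temperature function $\tau_x\ge0$, write $\bar\tau=\mathbb E\tau_x$ and $\Phi=\mathbb E F(x,\tau_x)$. Let $Z(b)=\int e^{bt}d\sigma(y)$, $G(\tau)=\tau\log Z(1/\tau)$ and $G(0)=1$. Then
$$r=\min_\tau\{\eta\tau+G(\tau)\}<1.$$
We denote the minimizer by $\tau_\eta=1/\beta$.

### 3.1 Motivation

For a constant temperature $\tau>0$, we have $\Phi\ge G(\tau)$, with equality only for $\mu=\sigma$ [2, 3]. Hence $\sigma$ would be optimal at every radius if the anchors shared one multiplier. This conclusion does not extend to CL-DRO.

**Theorem 3.2 (Failure on the circle).** Let $d=2$, $\eta\ge4$ and $\epsilon=e^{-\eta-2}$. Let $\mu$ put masses $1-\epsilon$ and $\epsilon$ on two antipodal points. Then
$$1-\mathcal R_\eta(\mu)\ \ge\ \frac{e^{-\eta}}{3(\eta+2)}\ >\ \frac{\pi^2}{6}e^{-2\eta}\ \ge\ 1-r .$$

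The proof is in Appendix A.2. A heuristic, which we do not use, explains why the dimension matters. For a smooth density $p$ and large $\eta$, the adversary uses a neighborhood of mass about $e^{-\eta}$. The loss then rewards $\int p^{1-2/(d-1)}$, which is convex in $p$ for $d=2$, linear for $d=3$ and concave for $d\ge4$.

### 3.2 Optimal Embeddings

**Theorem 3.3 (Uniformity).** There are absolute constants $0<\eta_0<\eta_1$ such that $\sigma$ is the unique minimizer of $\mathcal R_\eta$ over all probability measures on $\mathbb S^{d-1}$ in both of the following cases:

- (i) $d\ge2$ and $\eta\le\eta_0$;
- (ii) $d\ge4$ and $\eta\ge\eta_1$.

The proofs are in Appendices A.3 and A.6. By (3) below, the theorem covers $\tau_\eta\ge C/\sqrt d$ and, for $d\ge4$, $\tau_\eta\le c/\sqrt d$.

**Relation to InfoNCE.** In both cases $\mathcal L_{\text{CL-DRO}}\ge r-1$, with equality exactly for perfectly aligned, uniform encoders. Whenever such encoders exist, CL-DRO and InfoNCE therefore have the same minimizers. On the circle with $\eta\ge4$, none of these encoders minimizes CL-DRO, because composing one with a two-valued map lowers the loss.

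### 3.3 The Value of Individual Temperatures

Part (ii) rests on two comparisons between $\Phi$ and $G(\bar\tau)$. Neither involves $\eta$.

**A. High dimension.** Put $S(u)=u-1/u$. For a bounded temperature function with $\bar\tau>0$, define $u_x\ge1$ and $u_*>1$ by $S(u_x)=d\tau_x$ and $S(u_*)=d\bar\tau$. Set
$$\zeta_x=\frac{u_x-u_*}{u_x+u_*},\qquad L=\log_2\frac{2\sup u_x}{u_*}.$$

**Proposition 3.4.** Suppose $d>500u_*^2L$, and let $\mathcal E=\Phi-G(\bar\tau)$. Then:

- (a) $\mathcal E\ge\mathbb E\zeta^2/(20u_*)$;
- (b) if $u_*>2$, then $|\bar x|^2\le C(1+\|\Sigma\|/\bar\tau)\,\mathcal E$.

**B. Low temperature.**

**Proposition 3.5.** For each $d\ge4$ there is $\delta_d>0$ such that $\sup\tau_x\le\delta_d$ implies $\Phi\ge G(\bar\tau)+c\operatorname{Var}(\tau_x)$.

The proofs are in Appendices A.4 and A.5. In these regimes, any variation in temperature raises the loss strictly above $G(\bar\tau)$, however the embedding adapts.

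## 4 Conclusion and Limitations

The identification of a KL radius with a temperature can fail at the level of optimal embeddings, as it does on the circle. For $d\ge4$ it is correct at both small and large radii.

The classification is incomplete in two respects: 1) We do not settle $\eta_0<\eta<\eta_1$. The constants are not optimized, and practical settings may lie in this interval. 2) For $d=3$ we prove only the small-radius case. We conjecture that $\sigma$ is the unique minimizer for all $d\ge3$ and all $\eta>0$.

## A Appendix of Proofs

### A.1 Preliminaries

**The uniform measure.** The ratio $A=Z'/Z$ satisfies $A'=1-A^2-(d-1)A/b$ and Amos's bounds [11]
$$\frac{d-1}b\le\frac1{A(b)}-A(b)\le\frac db.\tag{2}$$
Hence $A'\le A/b\le1/d$ and $\log Z(b)\le b^2/(2d)$. Also $r=A(\beta)$ and $\eta=\beta r-\log Z(\beta)=\int_0^\beta bA'(b)\,db$. These give
$$r\le\sqrt{2\eta/d},\qquad \sqrt{2\eta d}\le\beta\le\frac{\sqrt{2\eta d}}{1-2\eta/d},\tag{3}$$
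where the last inequality requires $\eta<d/2$.

**Reduction.** The function $F(x,\tau)$ is nonincreasing in $\tau$ and is at least $\langle x,\bar x\rangle$. In the proof of Theorem 3.3, $\tau_x$ is the smallest minimizer in (1). Thus
$$R(x)\ge\langle x,\bar x\rangle+\eta\tau_x,\qquad \tau_x\le2/\eta,\qquad \mathcal R_\eta(\mu)=\eta\bar\tau+\Phi\ge\eta\bar\tau.$$
It suffices to show that $\mathcal R_\eta(\mu)\le r$ forces $\tau_x$ to be constant almost everywhere. The constant is positive because $r<1$, and the fixed-temperature theorem then gives $\mu=\sigma$.

We abbreviate positive semidefinite to PD. Sums and products of PD kernels are PD, and $(a+a')^{-n}$ is PD on $(0,\infty)$ for $n\ge0$.

**Lemma A.1.** Let $K(t;\xi,\xi')$ be a continuous PD kernel on $\mathbb S\times I$, where $I$ is a compact interval, and put $K^0=\int K\,d\sigma(y)$. For measurable labels $\xi_x\in I$, bounded $g\ge0$ and $\xi_*\in I$,
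$$K^0(\xi_*,\xi_*)\iint g_xg_yK\ \ge\ \big(\mathbb E[g_xK^0(\xi_x,\xi_*)]\big)^2 .$$
Moreover, any kernel with $K_{xy}\le\sqrt{k_{xy}k_{yx}}$, where $k\ge0$, satisfies $\iint g_xg_yK\le\iint g_x^2k_{xy}$.

*Proof.* The first claim is Cauchy–Schwarz for the form defined by $K$, applied to the labelled measure $g\mu$ and to $\sigma\otimes\delta_{\xi_*}$. The second is AM–GM. ∎

**Sinkhorn scaling** [12, 8]. Let $K$ be continuous, positive and symmetric on a compact probability space. Then there is $g$, bounded away from $0$ and $\infty$, such that every row of $q=g_xg_yK$ integrates to $1$.

Write $\pi=q\,\mu\otimes\mu$, $T=(\tau_x+\tau_y)/2$ and $D(\lambda)=\lambda\log\lambda-\lambda+1\ge0$. Gibbs' variational inequality in each row, followed by symmetry, gives
$$\Phi\ge\iint[\,qt-TD(q)\,].\tag{4}$$
We also use Young's inequality $\lambda\log g\le D(\lambda)+g-1$.

In Propositions 3.4 and 3.5 we may assume $\inf\tau_x>0$. The general case follows by applying them to $\max(\tau_x,\epsilon)$ and letting $\epsilon\downarrow0$.

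### A.2 Proof of Theorem 3.2

For $\sigma$, the uniform law on the arc of half-length $\pi e^{-\eta}$ around the anchor is feasible. Since $1-\cos a\le a^2/2$, we get $1-r\le\pi^2e^{-2\eta}/6$.

For $\mu$, a distribution giving mass $w$ to the rare point has divergence at least $w(\eta+2)-\log2$. Feasibility forces $1-w\ge(2-\log2)/(\eta+2)$. At the rare anchor $R=2w-1$, and $R\le1$ everywhere. Therefore
$$1-\mathcal R_\eta(\mu)\ge\frac{2\epsilon(2-\log 2)}{\eta+2}\ge\frac{e^{-\eta}}{3(\eta+2)}.$$
The middle inequality of the theorem reads $e^\eta>\pi^2(\eta+2)/2$, which holds for $\eta\ge4$. ∎

### A.3 Proof of Theorem 3.3(i)

Write $Z=Z(\beta)$, $\kappa=Z-1$, $\theta=\kappa/Z$ and $\nu=\beta Z'(\beta)/\kappa$. Then $\beta r=\nu\theta$ and $\eta=\nu\theta-\log Z$.

The series of $Z$ is even, has nonnegative coefficients and begins $1+b^2/(2d)$. Together with (3), this gives $\kappa\le C\eta$ and $2\le\nu\le2+2\kappa$ for small $\eta$, uniformly in $d$. We take $\kappa$ below a sufficiently small absolute constant.

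Let $s=\beta t$, $\psi(a)=e^a-1-a$ and $k_x=\min(4,\tau_\eta/\tau_x)$. For each anchor define
$$m=\int s\,d\mu(y),\qquad n=\int|s|\,d\mu(y),\qquad \Psi=\int\psi(ks)\,d\mu(y),$$
and put $z=km$ and $v=\Psi/\kappa$. By compactness of the support, $n$ and $\Psi$ are bounded away from zero. Monotonicity of $F$ gives
$$k\beta R\ge\eta\mathbf 1_{k<4}+\log(1+z+\Psi).\tag{5}$$

**Step 1: Two averaged inequalities.** Put $w=2k^{1+\nu/2}/(1+k)$. We claim that
$$\mathbb E\frac{w^2}{kv}\le1,\qquad \mathbb E\frac{m^2}n\le\mathbb Em.\tag{6}$$

Let $k_g$ and $k_a$ be the geometric and arithmetic means of $k_x,k_y$. The kernel $K=(k_g/k_a)\psi(k_gs)$ is PD by its power series. Convexity gives $\psi(k_gs)\le(k_g/k_a)\psi(k_as)$. Also
$$\psi(ks)/k^2=s^2\int_0^1(1-a)e^{aks}\,da$$
is log-convex in $k$. Combining these facts gives $K\le\sqrt{\psi(k_xs)\psi(k_ys)}$.

Jensen's inequality on the series of $Z$ gives $Z(\beta\sqrt k)-1\ge\kappa k^{\nu/2}$. So $K^0(k,1)\ge\kappa w/\sqrt k$ and $K^0(1,1)=\kappa$. Lemma A.1 yields $\mathbb E[g^2v]\ge(\mathbb E[gw/\sqrt k])^2$. Taking $g=w/(v\sqrt k)$ proves the first inequality.

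For bounded $f$, Cauchy–Schwarz for the kernel $s$ gives
$$(\mathbb E[fm])^2\le\Big(\iint f_xf_ys\Big)\mathbb Em\le\mathbb E[f^2n]\,\mathbb Em.$$
Taking $f=m/n$ proves the second.

**Step 2: Reduction to one anchor.** The elementary inequality $|a|\le\sqrt{2\psi(a)}+\psi(a)$ gives $|z|\le kn\le N:=\sqrt{2\Psi}+\Psi$. Define
$$J=\log(1+z+\Psi)-\frac zZ+\frac{z^2}{ZN},\qquad H=\eta\mathbf 1_{k<4}+J-k\theta(1+\nu)+\frac{\theta w^2}v.$$
By (5) and (6), $\beta(\mathcal R_\eta(\mu)-r)\ge\mathbb E[H/k]$. We show that $H\ge0$, with equality only if $k=1$. Observe that $J\ge20\kappa$ implies $H>0$.

*Case $\Psi\ge1/100$.* We have $\Psi\ge\psi(z)$ and
$$J=\theta z+\frac{z^2}{ZN}+\log\big(1+e^{-z}(\Psi-\psi(z))\big).$$
If $z\ge40$, the first term gives $J\ge20\kappa$. If $z<40$, the last two terms sum to at least $c(1+|z|)$, for the following reasons:

- If $\psi(z)\ge\Psi/2$, then $N\le32\psi(z)\le Cz^2/(1+|z|)$.
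- Otherwise the logarithm is at least $\log(1+e^{-z}/200)$.

So $J\ge c(1+|z|)-\kappa|z|\ge20\kappa$.

*Case $\Psi<1/100$.* Now $|z|\le N\le1/4$. Use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ and minimize over $z$:
$$J\ge\log(1+\Psi)+z\Big(\frac1{1+\Psi}-\frac1Z\Big)+z^2\ge\log(1+\Psi)-\frac{(\Psi-\kappa)^2}4.$$
If $v\ge40$, this is at least $\Psi/2\ge20\kappa$. If $v<40$, it is at least $\log Z+\theta(v-1)-\kappa^2(v-1)^2$, and so
$$\frac H\theta\ge\big[2w-2-(1+\nu)(k-1)\big]+\frac{(v-w)^2}{v}-2\kappa(v-1)^2-\frac\eta\theta\mathbf 1_{k=4}.$$
With $\delta=\nu/2-1\ge0$, we have $k^\delta\ge1+\delta(1-1/k)$. Hence the bracket is at least $(1+2\delta)(k-1)^2/(k+1)$. Further,
$$(v-1)^2\le2(v-w)^2+C(k-1)^2,\qquad \eta/\theta\le\nu-1\le1+2\kappa.$$
It follows that
$$\frac H\theta\ge(1-C\kappa)\frac{(k-1)^2}{k+1}-(1+2\kappa)\mathbf 1_{k=4}.$$
At $k=4$ the fraction equals $9/5$, so the right side is positive for every $k\ne1$.

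Thus $\mathcal R_\eta(\mu)\le r$ forces $\tau_x=\tau_\eta$ almost everywhere. ∎

### A.4 Proof of Proposition 3.4

Write $U=(u_x+u_y)/2$, $S=S(U)$, $S_*=S(u_*)$, $\rho=1/u_*$ and $\ell=-\log(1-\rho^2)\ge\rho^2$.

**Step 1: The kernel.** Define
$$B(U)=\frac1U+\frac S2\log(1-U^{-2})=\frac1{2U}+\sum_{i\ge1}\frac{U^{-2i-1}}{2i(i+1)}=:\sum_{j\text{ odd}}b_jU^{-j}.$$
As a function of $S$, it satisfies $B_S=\frac12\log(1-U^{-2})$ and $B_{SS}=1/(S(U^2+1))$.

Mehler's formula at the points $\sqrt d\,x$ and $\sqrt d\,y$ reads
$$M:=\exp\frac{d\,(t-B(U))}{S}=\sum_{n\ge0}U^{-n}P_n(t).$$
Here $P_n$ is the PD reproducing kernel of the Hermite polynomials of degree $n$, with $P_0=1$ and $P_1=d\cdot t$. So $M$ is PD jointly in position and $u$. Its mean $\chi(U)=\int M\,d\sigma$ is at least $1$, decreasing and log-convex. With $\chi_*=\chi(u_*)$,
$$d\,G(\bar\tau)=d\,B(u_*)+S_*\log\chi_*.$$

Differentiation gives $-(\log\chi)_S=dS^{-2}(A-1/U)$, where $A=A(d/S)\le\min(1,1/S)$. By (2), $(A-1/U)(1+U/A)\le S/d$. Hence
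$$0\le-(\log\chi)_S\le\min(S^{-1},S^{-3}).\tag{7}$$

**Step 2: Scaling.** Let $q=g_xg_yM$ be the Sinkhorn scaling of $M$. It is PD. Put
$$\omega(u)=\log\chi\Big(\frac{u+u_*}2\Big)-\log\chi_*,\qquad \hat g=g\sqrt{\chi_*}\,e^{\omega}.$$
Lemma A.1 gives $(\mathbb E[f\hat g])^2\le\iint f_xf_yq\le\mathbb Ef^2$ for bounded $f\ge0$. Thus $\mathbb E\hat g\le1$ and $\mathbb E\hat g^2\le1$.

Let $\Delta=\mathbb E[(u-u_*)^2/(uu_*^2)]$. Expanding $S(u)$ around $u_*$ and using $\mathbb ES(u)=S_*$ gives
$$S'(u_*)(\mathbb Eu-u_*)=\Delta.\tag{8}$$
By concavity, $d\,T\le S$, and both $\mathbb E_\pi S$ and $\iint S$ lie in $[S_*,S_*+\Delta]$. So (4) implies
$$d\,\Phi\ge\mathbb E_\pi[d\,B(U)-S\log(g_xg_y)]-\Delta .$$

Set $\lambda=S/S_*$ and $\mathcal G=\mathbb E_\pi B(U)-B(u_*)$. Substitute $\hat g$, and apply Young's inequality and the convexity of $\omega$:
$$d\,\mathcal E\ge d\,\mathcal G-\Delta+2\mathbb E_\pi[S\omega(U)]-2S_*\mathbb E_\pi D(\lambda)+2S_*(1-\mathbb E\hat g).$$
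Convexity, (7) and (8) give $S_*\mathbb E_\pi\omega(U)\ge-\Delta/2$. By (7) and the concavity of $S$,

- $\omega(U)\ge-\log\lambda$ for $\lambda\ge1$;
- $\omega(U)\le\log\frac2{1+\lambda}\le1-\lambda$ for $\lambda\le1$.

In both cases $(\lambda-1)\omega(U)\ge-2D(\lambda)$. Therefore
$$d\,\mathcal E\ge d\,\mathcal G-2\Delta-6S_*\mathbb E_\pi D(\lambda)+2S_*(1-\mathbb E\hat g).\tag{9}$$

**Step 3: A lower bound on $\mathcal G$.** The function $B$ is a positive mixture of exponentials $e^{-aU}$. Test the PD kernel $q$ against $e^{-au/2}-e^{-au_*/2}$ and integrate in $a$. This gives
$$\mathbb E_\pi B(U)\ge2\,\mathbb EB\Big(\frac{u+u_*}2\Big)-B(u_*).$$
Since $B'(u_*)=-\ell S'(u_*)/2$, equation (8) yields $\mathcal G\ge\mathbb E\Gamma-\ell\Delta/2$, where
$$\Gamma=2\sum_jb_j\rho^je_j(z),\qquad e_j(z)=z^{-j}-1+j(z-1),\qquad z=\frac{u+u_*}{2u_*}.$$

The ratio $e_j/j$ increases with $j$. Also $\sum_jjb_j\rho^j=\ell(1+\rho^2)/(2\rho)$ and $2e_1=\rho(u-u_*)^2/(u+u_*)$. If $u\le2u_*$, then $z\le3/2$ and
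$$\frac{e_3}3=e_1\frac{3z^2+2z+1}{3z^2}\ge\frac32e_1.$$
Using $b_1=1/2$ and $\rho^2\le\ell$, we obtain
$$\Gamma\ge\frac\ell2(1+\gamma\rho^2)\frac{(u-u_*)^2}{u+u_*},$$
with $\gamma=3/2$ for $u\le2u_*$ and $\gamma=1$ otherwise.

The ratio of the integrand of $\ell\Delta/2$ to this bound is $\rho^2(1+u_*/u)/(1+\gamma\rho^2)$. For $u>2u_*$ it is at most $3/4$. For $1\le u\le2u_*$ it is at most $(\rho+\rho^2)/(1+\frac32\rho^2)\le4/5$. Consequently
$$\mathcal G\ge\frac{\ell\Delta}8,\qquad \mathcal G\ge\frac{\mathbb E\Gamma}5\ge\frac{\mathbb E\zeta^2}{10u_*}.\tag{10}$$

**Step 4: The entropy term.** Let $U(a)$ solve $S(U(a))=a$, so that $U(a)^2+1\le a^2+3$. Compare
$$S_*D(\lambda)=\int_{S_*}^S\frac{S-a}a\,da\qquad\text{with}\qquad \tilde B=\int_{S_*}^S\frac{S-a}{a\,(U(a)^2+1)}\,da.$$
Taylor's formula and (10) give $\mathbb E_\pi\tilde B=\mathcal G+\frac\ell2(\mathbb E_\pi S-S_*)\le5\mathcal G$.

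The part of the first integral with $a\le2u_*$ is at most $7u_*^2\tilde B$. If $S>2u_*$, this part is at least $(S-2u_*)\log2$, while the remainder is at most $(S-2u_*)\log(S/2u_*)$. Hence $S_*D(\lambda)\le7u_*^2L\tilde B$.

The two negative terms in (9) thus total at most $(16+210L)u_*^2\mathcal G\le d\,\mathcal G/2$. We conclude that
$$\mathcal E\ge\frac{\mathbb E\zeta^2}{20u_*}+2\bar\tau(1-\mathbb E\hat g),\tag{11}$$
which proves (a).

**Step 5: The mean.** Let $u_*>2$. Since $\bar\tau\le u_*/d\le1/(500u_*)$, inequality (11) gives
$$\mathbb E\zeta^2\le\mathcal E/\bar\tau,\qquad \mathbb E(\hat g-1)^2\le2(1-\mathbb E\hat g)\le\mathcal E/\bar\tau.$$
Put $h=(1-\zeta)e^{-\omega}$. As $(u+u_*)/2\ge3/2$, the bound $S^{-3}$ in (7) gives $\chi_*\le C$ and $|h-1|\le C|\zeta|$. Therefore $\mathbb E(\hat gh-1)^2\le C\mathcal E/\bar\tau$.

The kernel $M-d\cdot t/U$ is PD and has the same mean $\chi$. Also
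$$\frac1U=\rho(1-\zeta_x)(1-\zeta_y)\sum_{n\ge0}(\zeta_x\zeta_y)^n.$$
Applying Lemma A.1 and keeping only the term $n=0$ gives
$$1=\iint q\ge(\mathbb E\hat g)^2+\frac{d\rho}{\chi_*}\big|\mathbb E[\hat ghx]\big|^2 .$$
Since $d\rho\bar\tau=1-\rho^2\ge3/4$, we get $|\mathbb E[\hat ghx]|^2\le C\mathcal E$. Finally, $|\mathbb E[(\hat gh-1)x]|^2\le\|\Sigma\|\,\mathbb E(\hat gh-1)^2$. The triangle inequality proves (b). ∎

### A.5 Proof of Proposition 3.5

The kernel $K=T^{-d/2}e^{(t-1)/T}$ is PD. Indeed, up to a constant it is the $L^2(\mathbb R^d)$ inner product of the Gaussian densities $\mathcal N(x,\tau_xI/2)$ and $\mathcal N(y,\tau_yI/2)$. Its mean $\chi(T)=T^{-d/2}e^{-1/T}Z(1/T)$ is therefore log-convex.

Let $q=g_xg_yK/T$ be the Sinkhorn scaling of the PD kernel $K/T$. Put
$$\omega(\tau)=\log\chi\Big(\frac{\tau+\bar\tau}2\Big)-\log\chi(\bar\tau),\qquad \hat g=ge^{\omega}\sqrt{\chi(\bar\tau)/\bar\tau},\qquad\lambda=T/\bar\tau.$$
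Since $\iint g_xg_yK=\mathbb E_\pi T=\bar\tau$, Lemma A.1 gives $\mathbb E\hat g\le1$.

Because $\iint T(q-1)=0$, inequality (4) reads
$$\Phi\ge\mathbb E_\pi\big[1+(\tfrac d2+1)T\log T-T\log(g_xg_y)\big].$$
Young's inequality gives $\mathbb E_\pi[\lambda\log\hat g_x]\le\mathbb E_\pi[\lambda\log\lambda]$, and $\omega$ is convex. Hence
$$\frac{\Phi-G(\bar\tau)}{\bar\tau}\ge\mathbb E_\pi\big[(\tfrac d2-1)\lambda\log\lambda+2\lambda\omega(T)\big]\ge\mathbb E_\pi\big[\lambda\log\lambda+2\lambda\omega(T)\big].$$
The last step uses $d\ge4$ and $\mathbb E_\pi[\lambda\log\lambda]\ge0$.

We have $Z(b)=\Gamma(d/2)(2/b)^{d/2-1}I_{d/2-1}(b)$. The large-argument expansion of the Bessel function, which may be differentiated termwise, gives $\log\chi(T)=-\frac12\log T+\varepsilon(T)$. Here $\varepsilon'$ and $\varepsilon''$ are bounded on $(0,1]$ by a constant depending on $d$. The last integrand therefore equals
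$$\lambda\log\frac{2\lambda}{\lambda+1}+\bar\tau\varepsilon'(\bar\tau)(\lambda-1)+O_d\big(\bar\tau(\lambda-1)^2\big).$$

The first term vanishes at $\lambda=1$ and has second derivative $1/(\lambda(\lambda+1)^2)$. It exceeds its tangent at $1$ by at least $c(\lambda-1)^2/(\lambda+1)$. Multiples of $\lambda-1$ have mean zero. Since $\bar\tau(\lambda+1)\le2\delta_d$, the error term is absorbed when $\delta_d\le1$ is small enough. Thus
$$\Phi-G(\bar\tau)\ge c\,\mathbb E_\pi(T-\bar\tau)^2\ge\tfrac c2\operatorname{Var}(\tau_x),$$
where the last inequality holds because $q$ is PD. ∎

### A.6 Proof of Theorem 3.3(ii)

Assume $\mathcal R_\eta(\mu)\le r$, so that $\bar\tau>0$. We fix a large absolute $d_0$ and then take $\eta_1$ large.

**Case 1: $4\le d<d_0$.** For large $\eta_1$, we have $\tau_x\le2/\eta\le\delta_d$ in all these dimensions. Proposition 3.5 gives $\mathcal R_\eta(\mu)\ge r+c\operatorname{Var}(\tau_x)$. So $\tau_x$ is constant.

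**Case 2: $d\ge d_0$ and $\eta\ge\sqrt d$.** From $\eta\bar\tau\le r$ and (3), we get $u_*\le1+\sqrt2\,d^{1/4}$. Also $u_x\le1+2\sqrt d$. Thus $u_*^2L\le C\sqrt d\log d$, and Proposition 3.4(a) applies. Again $\tau_x$ is constant.

**Case 3: $d\ge d_0$ and $\eta_1\le\eta<\sqrt d$.** Here a few anchors may have very high temperatures, so we treat them separately. By (3) and the definition of $r$,
$$\eta\tau_\eta\le r\le3\eta\tau_\eta,\qquad cd^{1/4}\le d\tau_\eta\le\sqrt{d/(2\eta)}.$$
In particular, $r+16\tau_\eta\le4\eta\tau_\eta$. Write $m(x)=\langle x,\bar x\rangle$ and split the support into
$$\Omega_0=\{\tau_x\le16\tau_\eta,\ R\le8\eta\tau_\eta\},\qquad \Omega_1=\{R\ge\eta\tau_x/2\}\setminus\Omega_0,$$
and the remainder $\Omega_2$. On $\Omega_1$ we have $R\ge8\eta\tau_\eta$. On $\Omega_2$ we have $\tau_x>16\tau_\eta$ and $m\le R-\eta\tau_x<-\eta\tau_x/2$. Set
$$p=\mu(\Omega_0),\qquad x_i=\int_{\Omega_i}x\,d\mu,\qquad I_1=\int_{\Omega_1}R\,d\mu,\qquad I_2=\int_{\Omega_2}|m|\,d\mu .$$

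*Removing $\Omega_1$ and $\Omega_2$.* Let $\mu_0=\mu(\cdot\mid\Omega_0)$, with the same temperatures $\tau_x$. Let $\bar\tau_0,\Phi_0,\Sigma_0$ refer to $\mu_0$, and put $\mathcal E_0=\eta\bar\tau_0+\Phi_0-r$. If $p=0$, read $p\mathcal E_0=0$.

For $\mu_0$ we have $u_*^2L\le2\sup u_x^2\le C(1+d/\eta)$. So Proposition 3.4 applies when $\bar\tau_0>0$, and $\Phi_0=G(0)$ when $\bar\tau_0=0$. In both cases $\Phi_0\ge G(\bar\tau_0)$ and $\mathcal E_0\ge0$.

Now $F_\mu\ge F_{\mu_0}+\tau\log p$ and $p\log p\ge p-1$. Hence
$$0\ge\mathcal R_\eta(\mu)-r\ge p\mathcal E_0+\int_{\Omega_1\cup\Omega_2}(R-r-16\tau_\eta)\,d\mu\ge p\mathcal E_0+\frac{I_1}2-I_2.\tag{12}$$

*Bounding $I_2$.* Let $a(x)=\int t_+\,d\mu(y)$, so that $|x_i|^2\le\int_{\Omega_i}a\,d\mu$. For $\tau_x>0$, equation (1) gives $\int e^{(t-R)/\tau_x}d\mu(y)=e^{-\eta}$. Consequently $a\le R_++\tau_xe^{-\eta}$, which also holds when $\tau_x=0$. This yields $a\le9\eta\tau_\eta$ on $\Omega_0$ and $a\le2R$ on $\Omega_1$. On $\Omega_2$, use $t_+\le\tau_xe^{t/\tau_x}$ to get
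$$a\le\tau_xe^{-\eta/2}\le|m|e^{-\eta/2}.$$
Therefore $|x_2|^2\le e^{-\eta/2}I_2$ and $I_2=-\langle x_2,\bar x\rangle\le|x_2||\bar x|$. It follows that $|x_2|\le e^{-\eta/2}|\bar x|$, and so
$$I_2\le e^{-\eta/2}|\bar x|^2\le Ce^{-\eta/2}(|x_0|^2+I_1).\tag{13}$$

*Bounding $x_0$.* We claim that $|x_0|^2\le C\eta\,p\mathcal E_0$.

Suppose first that $\bar\tau_0\ge\tau_\eta/4$. Then $u_*>2$. We have $\|\Sigma_0\|=\sup|\int fx\,d\mu_0|^2$ over unit vectors $f\in L^2(\mu_0)$. Splitting $f$ into its positive and negative parts and using AM–GM gives
$$\|\Sigma_0\|\le2\sup_{\Omega_0}a/p\le18\eta\tau_\eta/p.$$
Proposition 3.4(b) now gives $|x_0|^2\le Cp^2(1+\eta/p)\mathcal E_0$, as claimed.

Suppose instead that $\bar\tau_0<\tau_\eta/4$. By (2), $A(b)\ge3b/(4d)$ for $b\le4\beta\le d/2$. Hence $G(\tau_\eta/4)\ge3\beta/(2d)\ge3r/2$. As $G$ is decreasing, $\mathcal E_0\ge r/2$, and $|x_0|^2\le9\eta\tau_\eta p\le18p\mathcal E_0$.

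*Conclusion.* The claim and (13) give $I_2\le C\eta e^{-\eta/2}(p\mathcal E_0+I_1)$. For large $\eta_1$, inequality (12) therefore forces $p\mathcal E_0=I_1=I_2=0$. Thus $p=1$ and $\Phi=G(\bar\tau)$. By Proposition 3.4(a), $\tau_x$ is constant.

In all three cases, the reduction in Appendix A.1 gives $\mu=\sigma$. ∎
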